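\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\sA{\mathcal A}
\def\sD{\mathcal D}
\def\sF{\mathcal F}
\def\sK{\mathcal K}
\def\sN{\mathcal N}
\def\sP{\mathcal P}
\def\sS{\mathcal S}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Adversarial Risk Bounds for Sparse Neural Networks\\ at the Computationally Optimal Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with $\ell_1$-normalized neurons and margin $\gamma$ withstands $\ell_\infty$ attacks of size below $\gamma$, simply because it is Lipschitz. It may keep this margin up to a much larger radius $\eps$, and we ask how much of that robustness can be secured in polynomial time. For ReLU networks of any fixed depth and sparsity, we show that the answer is $\gamma^{1/5}\eps^{4/5}$ up to logarithms in $1/\gamma$, whatever the input dimension and the width. This radius is attained by a classifier that predicts through the value of a zero-sum game between two Gaussian perturbations of the input. The same method covers effectively sparse weights, as well as dense networks with smooth activations. Combined with sparsity based compression, it gives adversarial risk bounds that can be evaluated in polynomial time, and a robust learning algorithm whose sample size is nearly logarithmic in the dimension. Conversely, if noisy 3XOR is hard, then no efficient certified defense and no efficient learner, proper or not, improves the exponent $1/5$. Under the same assumption, the original network cannot be certified beyond radius $O(\gamma)$.
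\end{abstract}

\section{Introduction}
The prediction of a trained neural network can often be reversed by a small change in each input coordinate \cite{szegedy}. Adversarial training \cite{madry} produces networks that resist known attacks, and their robustness has been linked empirically to sparse weights \cite{madry,guo}. One would like to turn such observations into a guarantee that holds for unseen data and against every attack.

Balda, Behboodi, Koep and Mathar \cite{balda} approached this problem with the compression framework of Arora et al.\ \cite{arora}. For networks whose weight matrices have unit $(1,\infty)$-norm, they bounded the adversarial risk of a compressed network by the empirical adversarial margin loss plus a term that depends on effective sparsity. Their theorem assumes $\eps<\gamma/4$, where $\eps$ is the size of the attack and $\gamma$ is the margin. In that range the Lipschitz property already determines the adversarial margin up to a fraction of $\gamma$. For $\eps\gg\gamma$ there is a further difficulty, which no improvement of the statistical term removes. The empirical adversarial loss is itself intractable, and an attack such as the one used in the experiment of \cite{balda} only bounds it from below.

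Suppose that a sparse network has margin $\gamma$ at radius $\eps\gg\gamma$. At what radius can an efficient algorithm deliver a classifier with guaranteed adversarial risk? We show that the answer is $\gamma^{1/5}\eps^{4/5}$. The exponent comes from the count $5=2+2+1$. Semidefinite programming can examine a function to second order around a point. If two nearby points were certified with opposite labels, both would have been examined, and the two sets of second order data together control the function between them up to terms of order five.

\subsection{Related Work}
The closest earlier results are the following.
\begin{itemize}
\item Khim and Loh \cite{khim}, Yin et al.\ \cite{yin} and Xiao et al.\ \cite{xiao1,xiao2} bounded the adversarial generalization gap. For neural networks, these bounds start either from the exact empirical adversarial loss or from a surrogate for it.
\item Lipschitz bounds \cite{hein} and convex relaxations \cite{wong,raghu} certify the network itself. Hardness of approximation for this task was shown in \cite{weng}, and Theorem \ref{thm:lower}(c) limits every such method to radius $O(\gamma)$ in the worst case. Curvature certificates \cite{singla,levine} have a quadratic remainder, which in our normalization leads to radius of order $\gamma^{1/2}$ for smooth networks.
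\item Randomized smoothing \cite{cohen} certifies a modified classifier, as we do. Under $\ell_\infty$ attacks it loses a factor $\sqrt n$ in dimension $n$ \cite{blum,kumar}.
\item Awasthi, Dutta and Vijayaraghavan \cite{adv} gave efficient certification and robust learning for polynomial threshold functions of degree two, losing a factor $O(\sqrt{\log n})$ in the radius. We use their idea, which builds on \cite{charikar}, of reading a semidefinite solution as a Gaussian attack. Applied to a Taylor polynomial, it leaves a cubic remainder. Our game handles degree four.
\item Bubeck et al.\ \cite{bubeck} and Degwekar et al.\ \cite{degwekar} constructed tasks for which robust learning is computationally hard. They did not relate the attainable radius to the margin of a normalized network.
\end{itemize}
We know of no published polynomial time guarantee for deep ReLU networks that is dimension-free and exceeds the order $\gamma$.

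\subsection{Our Contributions}
For fixed depth and sparsity, and up to logarithmic factors, our results are as follows.
\begin{itemize}
\item We convert a sparse ReLU network into a classifier that is certified at radius $\gamma^{1/5}\eps^{4/5}$ wherever the network has margin $\gamma$ at radius $\eps$ (Theorem \ref{thm:cert}). Effectively sparse columns in the sense of \cite{balda} give $\gamma^{1/3}\eps^{2/3}$. Smooth activations give $\min\{\eps,\gamma^{1/5}\}$ without any sparsity. Joint sparsity is never needed.
\item At these radii we prove an adversarial risk bound whose terms are all computable in polynomial time. If some network fits the data robustly, then the classifier can be learned from the data alone (Theorem \ref{thm:risk}).
\item Assuming that noisy 3XOR is hard, we show that $\gamma^{1/5}\eps^{4/5}$ is optimal for certification and for improper learning. This holds already for one hidden layer with six inputs per neuron (Theorem \ref{thm:lower}).
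\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\norm{W}_{1,\infty}$ is the largest $\ell_1$-norm of a column of $W$. For a vector $u$ and an index set $T$, we put $u_T=\prod_{i\in T}u_i$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. A quantity is negligible if it decays faster than every inverse polynomial.

\section{Problem Setup}
Examples $(x,y)\in[-1,1]^n\times\{\pm1\}$ are drawn from a distribution $\sD$. The adversarial margin and the adversarial margin loss of a score function $f$ are
\[
\ell_\eps(f;x,y)=\inf_{\norm{\eta}_\infty\le\eps}y f(x+\eta),\qquad
L^\eps_\gamma(f)=\P_{(x,y)\sim\sD}\left[\ell_\eps(f;x,y)<\gamma\right].
\]
We write $\widehat L^\eps_\gamma(f)$ for the same loss on a training set $\sS$ of $m$ independent examples. For a classifier $h$ with values $\pm1$, the quantity $L_0^\eps(h)$ is its adversarial risk. Throughout, $0<\gamma\le\eps\le1$.

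A network of depth $d\ge2$ and arbitrary width is given by
\[
x^0=x,\qquad x^i=\phi\big((W^i)^{\mathsf T}x^{i-1}+b^i\big)\quad(1\le i<d),\qquad f(x)=\langle a,x^{d-1}\rangle+b.
\]
It is \emph{normalized} if $\norm{W^i}_{1,\infty}\le1$ for all $i$, $\norm{a}_1\le1$, and all biases lie in $[-1,1]$.

\begin{definition}[$(q,s)$-sparsity]
Let $q\in[1/3,1)$ and $s\ge1$. A vector $w$ with $\norm{w}_1\le1$ is $(q,s)$-sparse if $\sum_i|w_i|^q\le s^{1-q}$.
\end{definition}
By H\"older's inequality, a vector of this ball with $s$ non-zero entries is $(q,s)$-sparse for every $q$. The effective sparsity condition $\norm{w}_{1/2}\le s\norm{w}_1$ of \cite{balda} implies $(1/2,s)$-sparsity.

We study two classes of normalized networks of depth $d$. In $\sF_{q,s}$ the activation is the ReLU and all columns of $W^1,\dots,W^{d-1}$ are $(q,s)$-sparse. The output weights $a$ may be dense. In $\sF_\phi$ no sparsity is required, but the activation is smooth. By this we mean that $\phi\in C^5$, $\phi(0)=0$, $|\phi'|\le1$, the derivatives of orders two to five are bounded, and $\phi$ and its derivatives can be evaluated efficiently. An example is $\tanh$.

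\begin{definition}[Certified defense]\label{def:defense}
A $(\gamma,\eps)$-defense with radius $\eps_*$ assigns to every network $f$ of a class a classifier $h_f$, together with a certifier that accepts or rejects examples, such that for all $(x,y)$:
\begin{itemize}
\item (completeness) if $\ell_\eps(f;x,y)\ge\gamma$, then $(x,y)$ is accepted;
\item (soundness) if $(x,y)$ is accepted, then $h_f(z)=y$ whenever $\norm{z-x}_\infty\le\eps_*$.
\end{itemize}
The defense may draw random bits once, in which case both properties must hold for all $(x,y)$ simultaneously with probability at least $1-2^{-n}$.
\end{definition}
These properties imply $L_0^{\eps_*}(h_f)\le L_\gamma^\eps(f)$ for every $\sD$. The adversary is computationally unbounded and may know the random bits. Taking $h_f=\operatorname{sign}f$ and accepting when $yf(x)\ge\gamma$ gives every radius below $\gamma$. Proofs are given in the appendix.

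\section{Main Results}
We first build a defense for score functions that are locally close to polynomials of degree four. We then apply it to neural networks, and finally show that the resulting radius is optimal.

\subsection{Polynomials of Degree Four}
Let $\sK(z,t)$ be the set of Gaussian laws $U$ on $\R^n$, possibly degenerate, such that $\E_{u\sim U}(u_i-z_i)^2\le t^2$ for all $i$. We identify $U$ with its moments $(\E u,\E uu^{\mathsf T})$, and we always form convex combinations in these coordinates. Then $\sK(z,t)$ is the feasible set of a semidefinite program, and Minkowski's inequality gives
\begin{equation}\label{eq:shift}
\sK(z,t)\subseteq\sK(x,t+\norm{x-z}_\infty).
\end{equation}
For a polynomial $P$ of degree at most four, define
\[
B_P(u,v)=P(u)+\tfrac12\langle\nabla P(u),v-u\rangle+\tfrac1{12}(v-u)^{\mathsf T}\nabla^2P(u)(v-u).
\]
This is the classical polar form, or blossom \cite{ramshaw}, of $P$ at $(u,u,v,v)$. Its symmetry in $u$ and $v$ is the two-point Hermite quadrature rule. We put $B_P(U,V)=\E B_P(u,v)$ for independent $u\sim U$ and $v\sim V$.

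\begin{lemma}\label{lem:blossom}
Let $(c_0,\dots,c_4)=\frac1{18}(13,-64,120,-64,13)$. Then
\begin{equation}\label{eq:five}
B_P(u,v)=\sum_{l=0}^4c_l\,P\big(u+\tfrac l4(v-u)\big).
\end{equation}
The function $B_P(U,V)$ is symmetric, and affine in each argument. If $U$ is Gaussian with mean $\bar u$, then
\begin{equation}\label{eq:diag}
B_P(U,U)=\tfrac23P(\bar u)+\tfrac13\E_{u\sim U}P(u).
\end{equation}
\end{lemma}
Hence the zero-sum game with payoff $B_P$ can be solved efficiently, although $P$ cannot be minimized efficiently. Moreover, since the weights in \eqref{eq:diag} are positive, the diagonal of the payoff is the expected score under a genuine random attack.

From now on we fix
\[
\beta=\gamma/200,\qquad H=16(d+5),\qquad J=2\lceil4\ln(2H/\gamma)\rceil+1,\qquad I=\lceil2H/\gamma\rceil .
\]
\begin{definition}[Local model]
A local model of $f$ with radius $r\le1$ consists of a function $F$ and polynomials $P_z$ of degree at most four, for $z\in[-2,2]^n$, such that for $u\sim U\in\sK(z,r)$ and $y=\pm1$,
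\begin{gather}
|\E F(u)-\E P_z(u)|\le\beta,\qquad|\E F(u)|\le d+4,\label{eq:M1}\\
y\,\E F(u)\ge\ell_\eps(f;z,y)-\beta.\label{eq:M2}
\end{gather}
\end{definition}
Given a local model, put $B_z=B_{P_z}$, $\eps_*=r/(8J)$ and $r_j=8j\eps_*$. On input $z$, our classifier computes the game values
\[
G_j(z)=\max_{U\in\sK(z,r_j-\eps_*)}\ \min_{V\in\sK(z,r_j-\eps_*)}B_z(U,V),\qquad j\in[J],
\]
to accuracy $\beta$. Its prediction $h_f(z)$ is the majority of their signs.

The certifier is Algorithm \ref{alg:cert}. It attacks the diagonal of the payoff by Frank--Wolfe steps \cite{fw} within growing radii. Such a local search can miss adversarial examples of $f$. However, a law $U$ at which it stalls is a winning strategy in the corresponding game at every nearby input.

\begin{algorithm}[htb]
\caption{$\mathrm{Certify}(f,x,y)$}\label{alg:cert}
\begin{algorithmic}
\STATE Let $U$ be the point mass at $x$, and write $\Delta(U)=yB_x(U,U)$
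\STATE If $\Delta(U)<\gamma/2$ now or after any update, \textbf{reject} and return $U$
\FOR{$j=1,\dots,J$}
\FOR{at most $I$ steps}
\STATE Find $V\in\sK(x,r_j)$ that minimizes $yB_x(U,V)$ up to an error $\beta$
\STATE If $yB_x(U,V)>\Delta(U)/2$, declare round $j$ \emph{won} and go to the next $j$
\STATE Update $U\leftarrow(1-t)U+tV$, where $t=1/(2I)$
\ENDFOR
\ENDFOR
\STATE \textbf{accept}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:game}
For every local model, $h_f$ and Algorithm \ref{alg:cert} form a $(\gamma,\eps)$-defense with radius $\eps_*=r/(8J)$. Given the polynomial at their input, both run in time polynomial in $n,d,1/\gamma,1/r$. Moreover, every $U\in\sK(x,r)$ satisfies
\begin{equation}\label{eq:attack}
|B_x(U,U)|\le H,\qquad yB_x(U,U)\ge\ell_\eps(f;x,y)-2\beta .
\end{equation}
\end{lemma}

\subsection{Neural Networks}
Let $\Lambda=\ln(ed/\gamma)$. A ReLU network can be smoothed by Gaussian noise of size about $\eps/\sqrt\Lambda$ with almost no loss of margin. In general, the derivatives of a smoothed function along $\ell_\infty$ bounded directions grow with the dimension. Sparsity prevents this, because each neuron can be expanded in its most influential inputs only.

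\begin{lemma}\label{lem:model}
Every $f\in\sF_{q,s}$ has a local model with radius
\[
r=c\,\Lambda^{-1/2}\,\eps\,(\gamma/\eps)^{\frac q{2-q}}\,s^{-(d-1)\frac{1-q}{2-q}}.
\]
Every $f\in\sF_\phi$ has one with radius $r=c(\phi,d)\Lambda^{-1/2}\min\{\eps,\gamma^{1/5}\}$. After a random preprocessing that fails with probability at most $2^{-n}$, each $P_z$ is computable in time polynomial in $n$, the size of $f$, $1/\gamma$ and $1/r$.
\end{lemma}

Since $J=O(\Lambda)$, Lemmas \ref{lem:game} and \ref{lem:model} give our main result.

\begin{theorem}\label{thm:cert}
The class $\sF_{q,s}$ has a $(\gamma,\eps)$-defense with radius
\[
\eps_*\ge\frac{c\,\eps}{\Lambda^{3/2}}\left(\frac\gamma\eps\right)^{\frac q{2-q}}s^{-(d-1)\frac{1-q}{2-q}} .
\]
In particular, for $q=1/3$, and hence for ReLU networks with at most $s$ inputs per hidden neuron,
\[
\eps_*\ge\frac c{\Lambda^{3/2}}\left(\frac{\gamma\,\eps^4}{s^{2(d-1)}}\right)^{1/5}.
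\]
The class $\sF_\phi$ has a $(\gamma,\eps)$-defense with radius $\eps_*\ge c(\phi,d)\Lambda^{-3/2}\min\{\eps,\gamma^{1/5}\}$. In each case, prediction and certification take time polynomial in $n$, the size of the network, $1/\gamma$ and $1/\eps_*$.
\end{theorem}
The radius depends on neither the dimension nor the width. For fixed $q,s,d,\eps$, it exceeds the Lipschitz radius by a power of $1/\gamma$ as $\gamma\to0$. With several classes, one can apply the theorem to half the difference of each pair of scores and predict the class that wins all its comparisons. The number of classes then affects only the running time.

To obtain a risk bound from training data, we compress the network into a mixture of small trees. Put $k=\lceil s(32d^2/\gamma)^{q/(1-q)}\rceil$ for $\sF_{q,s}$, and $k=\lceil(32d^2/\gamma)^2\rceil$ for $\sF_\phi$. In the first case we prune by magnitude as in \cite{balda}. In the second we use Maurey's sampling argument, in the spirit of \cite{barron}.

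\begin{lemma}\label{lem:compress}
Let $\sF$ be either class. There is an explicit finite set $\sA\subseteq\sF$ with $\ln|\sA|=O(k^{d-1}\ln(ndk/\gamma))$ such that every $f\in\sF$ is within $\gamma/8$, uniformly on $[-2,2]^n$, of a convex combination of members of $\sA$. For fixed $k,d,\gamma$, this combination is computable in polynomial time.
\end{lemma}

We then run multiplicative weights \cite{winnow} on $\sA$ against the attacks returned by Algorithm \ref{alg:cert}. Robust learning by an online learner with an attack oracle was studied in \cite{mhs}. Here the oracle is efficient, and its failure certifies $h_f$.

\begin{theorem}\label{thm:risk}
Fix $\gamma,\eps$ and either class $\sF$, and let $\eps_*$ be as in Theorem \ref{thm:cert}. Put
\[
\Gamma=\frac{d^2k^{d-1}}{\gamma^2}\ln\frac{ndk}\gamma\,\ln(m+1)+\ln\frac2\delta .
\]
There are polynomial time algorithms for which the following holds, for every $\sD$, with probability at least $1-\delta-2^{-n}$.
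\begin{itemize}
\item[(a)] Given $\sS$ and any $f\in\sF$, which may depend on $\sS$, the first algorithm outputs a classifier $h$ and a number $\widehat e\le\widehat L^\eps_\gamma(f)$ such that
\[
L_0^{\eps_*}(h)\le\widehat e+C\sqrt{\Gamma/m}.
\]
\item[(b)] If $\widehat L^\eps_\gamma(f)=0$ for some $f\in\sF$, then the second algorithm, given only $\sS$, outputs a classifier $h$ with $L_0^{\eps_*}(h)\le C\,\Gamma/m$.
\end{itemize}
Both classifiers can be evaluated in polynomial time.
\end{theorem}
For ReLU networks with at most $s\ge2$ inputs per hidden neuron, no pruning is needed and one may take $k=s$. For fixed $s$ and $d$, the running time is then polynomial in $1/\gamma$ as well.

\subsection{Optimality of the Radius}
Consider a list of $DN$ independent uniform triples of distinct elements of $[N]$. Its \emph{planted string} is obtained by drawing a uniform $\xi\in\{\pm1\}^N$ and recording $\xi_i\xi_j\xi_l$ for every triple $(i,j,l)$, with each sign flipped independently with probability $\nu$. We use the usual hardness assumption for noisy 3XOR with linearly many equations; see \cite{feige,alekhnovich,aik,abw} for this and related forms.

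\begin{assumption}\label{ass:xor}
There is $\nu\in(0,1/2)$ such that, for every constant $D$, there are sets of good lists of probability $1-o(1)$ with the following property. Along every sequence of good lists, circuits of polynomial size distinguish the planted string from a uniform string only with negligible advantage.
\end{assumption}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:xor} there are $c,C>0$, depending only on $\nu$, such that the following holds for all fixed $\eps\le c$ and $\gamma\le c\eps$. Let $\sF$ consist of the normalized ReLU networks with one hidden layer and at most six inputs per hidden neuron. Let $\eps^*=C(\gamma\eps^4)^{1/5}$.
\begin{itemize}
\item[(a)] No $(\gamma,\eps)$-defense for $\sF$ with a polynomial time certifier has radius $\eps^*$, even if $h_f$ is allowed unlimited time.
\item[(b)] For every polynomial time learner that outputs a circuit $h$, and for infinitely many $n$, there are $\sD$ and $f\in\sF$ with $L_\gamma^\eps(f)=0$ and $\E L_0^{\eps^*}(h)\ge\frac12-o(1)$.
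\item[(c)] No $(\gamma,\eps)$-defense for $\sF$ with a polynomial time certifier and $h_f=\operatorname{sign}f$ has radius $C\gamma$.
\end{itemize}
\end{theorem}
Adding identity layers embeds this class in $\sF_{1/3,s}$ for all $s\ge6$ and $d\ge2$. For fixed such $s$ and $d$, the radius in Theorems \ref{thm:cert} and \ref{thm:risk} is therefore optimal up to the factor $\Lambda^{3/2}$.

The proof needs two nearby inputs with opposite labels, each of which looks robust. The direction $\xi$ that joins them must be hidden from \emph{both} ends. Parities of three or more signs of $\xi$ are hidden by Assumption \ref{ass:xor}. The next identity arranges that no other parities occur at either end, because among five factors of two kinds there are three of one kind.

\begin{lemma}\label{lem:identity}
Let $\xi\in\{\pm1\}^5$, $\theta^+\in\R^5$, $\theta^-=\theta^++\rho\xi$, and $u^\pm=\cos\theta^\pm$ entry-wise. There are functions $R_T^\pm$ with $|R^\pm_T|\le32$ such that
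\[
\Phi=y\sin^5(\rho)\,u^y_{[5]}+\sum_{T\subseteq[5],\,|T|\ge3}R^y_T(\theta^y)\,\xi_T
\]
takes the same value for $y=+1$ and $y=-1$.
\end{lemma}

Some questions remain open. We have not shown that the exponents for $q>1/3$ or for smooth activations are optimal, nor that the dependence on $s$ and $d$ is. Our algorithms solve large semidefinite programs, and we have not tested them experimentally.

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma \ref{lem:blossom}]
Let $\pi(t)=P(u+t(v-u))$. Equation \eqref{eq:five} states that
\[
\pi(0)+\tfrac12\pi'(0)+\tfrac1{12}\pi''(0)=\sum_lc_l\,\pi(l/4).
\]
On the basis $(t-\frac12)^j$, $j=0,\dots,4$, both sides take the values $1,0,-\frac1{12},0,\frac1{16}$, so it holds. Since $c_l=c_{4-l}$, the polynomial $B_P(u,v)$ is symmetric. It has degree at most two in $v$, and therefore also in $u$. Hence $B_P(U,V)$ is affine in the moments of each law.

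Now let $u,v$ be independent with law $N(\bar u,\Sigma)$. Then $u+t(v-u)$ has law $N(\bar u,\chi(t)\Sigma)$, where $\chi(t)=\frac12+2(t-\frac12)^2$. The expectation of $P$ under $N(\bar u,\chi\Sigma)$ is a polynomial $Q(\chi)$ of degree at most two. The values above give
\[
\sum_lc_l=1,\qquad\sum_lc_l\,\chi(l/4)=\tfrac12-\tfrac16=\tfrac13,\qquad\sum_lc_l\,\chi(l/4)^2=\tfrac14-\tfrac16+\tfrac14=\tfrac13 .
\]
Thus $B_P(U,U)=\frac23Q(0)+\frac13Q(1)$, which is \eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:game}]
If $u,v$ are independent with laws in $\sK(z,r)$, then every fixed convex combination of the vectors $u$ and $v$ has its law in $\sK(z,r)$. Since $\sum_l|c_l|<16$, equations \eqref{eq:five} and \eqref{eq:M1} give $|B_z(U,V)|\le H$ on $\sK(z,r)$. They also give
\begin{equation}\label{eq:transfer}
|B_z(U,V)-B_x(U,V)|\le32\beta\qquad\text{for }U,V\in\sK(z,r)\cap\sK(x,r).
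\end{equation}

\emph{Completeness.} If $U\in\sK(x,r)$, then the point mass at its mean is in $\sK(x,r)$ too. So \eqref{eq:attack} follows from \eqref{eq:diag}, \eqref{eq:M1} and \eqref{eq:M2}. The iterates of the algorithm lie in $\sK(x,r_J)=\sK(x,r)$. Hence it never rejects when $\ell_\eps(f;x,y)\ge\gamma$.

\emph{Soundness.} Suppose that the algorithm accepts, so that $\Delta=\Delta(U)\ge\gamma/2$ throughout. An update occurs only if $yB_x(U,V)\le\Delta/2$. Using $tH\le\gamma/4\le\Delta/2$, the new value of $\Delta$ is at most
\[
(1-t)^2\Delta+t(1-t)\Delta+t^2H=(1-t)\Delta+t^2H\le(1-t/2)\Delta .
\]
A round that is not won makes $I$ updates, so it multiplies $\Delta$ by at most $e^{-1/4}$. Initially $\Delta\le H$. Therefore at most $4\ln(2H/\gamma)<J/2$ rounds are not won.

Let $U$ be the law at the moment when round $j$ is won. Then
\begin{equation}\label{eq:won}
yB_x(U,V)>\gamma/4-\beta\qquad\text{for all }V\in\sK(x,r_j).
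\end{equation}
The round started from a law in $\sK(x,r_{j-1})$. That law has weight at least $(1-t)^I\ge\frac12$ in $U$, and the rest of $U$ lies in $\sK(x,r_j)$. Hence
\[
\E(u_i-x_i)^2\le\tfrac12(r_{j-1}^2+r_j^2)=(64j^2-64j+32)\eps_*^2\le(8j-2)^2\eps_*^2 ,
\]
that is, $U\in\sK(x,r_j-2\eps_*)$. Let $\norm{z-x}_\infty\le\eps_*$. By \eqref{eq:shift},
\[
U\in\sK(z,r_j-\eps_*)\subseteq\sK(x,r_j).
\]
By \eqref{eq:transfer} and \eqref{eq:won}, we have $yB_z(U,V)>\gamma/4-33\beta=17\beta$ for all $V\in\sK(z,r_j-\eps_*)$. If $y=1$, let the maximizing player choose $U$. If $y=-1$, let the minimizing player choose $U$ and use the symmetry of $B_z$. In both cases $yG_j(z)\ge17\beta$, so the computed sign is $y$. This holds for a majority of the indices $j$, and so $h_f(z)=y$.

\emph{Running time.} In moment coordinates, the strategy sets are convex bodies with efficient separation and with polynomially bounded outer radius and inverse inner radius. A best response minimizes an affine function over such a body. The value $G_j(z)$ is the maximum of the resulting concave function. The ellipsoid method computes both to accuracy $\beta$ in polynomial time \cite{gls}.
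\end{proof}

We next record two facts. For a unit $\psi$ of a normalized network, including the output, let $\mu_\psi(i)$ be the sum, over all paths from input $i$ to $\psi$, of the product of the absolute weights on the path. Induction over the layers gives
\begin{equation}\label{eq:path}
\sum_i\mu_\psi(i)\le1,\qquad|\psi(u)-\psi(v)|\le\sum_i\mu_\psi(i)|u_i-v_i|,
\end{equation}
and $|\psi(0)|\le j$ for a unit in layer $j$. Further, let $p=1/q-1\in(0,2]$. If $\mu_1\ge\mu_2\ge\dots\ge0$, then $i\mu_i^q\le\sum_j\mu_j^q$, and so
\begin{equation}\label{eq:stechkin}
\sum_i\mu_i\,i^p=\sum_i\mu_i^q\,(i\mu_i^q)^p\le\Big(\sum_i\mu_i^q\Big)^{1/q}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:model}]
Let $\sigma=c'\eps/\sqrt\Lambda$ for a small constant $c'$. The radius will satisfy $r\le\sigma$. For ReLU networks put $F(u)=\E f(u+\sigma g)$, where $g$ is a standard Gaussian vector. For smooth networks put $F=f$.

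In both cases, for $u\sim U\in\sK(z,r)$ we have $\E F(u)=\E f(z+w)$, where $w$ is Gaussian with $\E w_i^2\le2\sigma^2$. By \eqref{eq:path}, $|\E F(u)|\le d+4$. Clipping the entries of $w$ to $[-\eps,\eps]$ and using \eqref{eq:path} again gives
\[
y\,\E F(u)\ge\ell_\eps(f;z,y)-\sum_i\mu_f(i)\,\E(|w_i|-\eps)_+\ge\ell_\eps(f;z,y)-Ce^{-\eps^2/(C\sigma^2)} .
\]
For small $c'$ the last term is at most $\beta$. This proves \eqref{eq:M2}. It remains to construct $P_z$. We write $v=u-z$ and note that $\E|v_i|^5\le Cr^5$.

\emph{Sparse ReLU networks.} Since $\norm a_1\le1$, it suffices to treat one unit $\psi$ of the last hidden layer. Let $\Psi(u)=\E\psi(u+\sigma g)$. Order the inputs so that the numbers $\mu_i=\mu_\psi(i)$ are non-increasing. Put $S=s^{d-1}$. Subadditivity of $t\mapsto t^q$ and induction over the layers give $\sum_i\mu_i^q\le S^{1-q}$. By \eqref{eq:stechkin}, $\sum_i\mu_ii^p\le S^p$. Changing one coordinate at a time,
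\[
\Psi(z+v)=\Psi(z)+\sum_iv_i\int_0^1\partial_i\Psi\big(z+(v_1,\dots,v_{i-1},tv_i,0,\dots,0)\big)\,dt .
\]
The function $\partial_i\Psi$ is the Gaussian smoothing of $\partial_i\psi$, and $|\partial_i\psi|\le\mu_i$ almost everywhere. So $|\partial_i\Psi|\le\mu_i$. Differentiating the Gaussian density shows that the fourth derivative of $\partial_i\Psi$ along any Euclidean unit vector is at most $C\mu_i\sigma^{-4}$ in absolute value.

Put $i_0=\sigma^2/r^2$. We drop the terms with $i>i_0$, each at an expected error of at most $\mu_ir$. For $i\le i_0$ we replace $\partial_i\Psi$ by its cubic Taylor polynomial at $z$. By H\"older's inequality, the expected error of this term is at most
\[
C\mu_i\sigma^{-4}\,\E\Big[|v_i|\big(v_1^2+\dots+v_i^2\big)^2\Big]\le C\mu_i\sigma^{-4}r^5i^2=C\mu_i\,r\,(i/i_0)^2 .
\]
What remains is the fourth order Taylor polynomial of $\Psi$ at $z$ in the variables with $i\le i_0$. As $\min\{1,t^2\}\le t^p$, its total expected error is at most
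\[
Cr\sum_i\mu_i(i/i_0)^p\le Cr\,(r^2S/\sigma^2)^p .
\]
Take $r=c''\sigma(\gamma/\eps)^{1/(2p+1)}S^{-p/(2p+1)}$. The error is then at most $Cc''\gamma\le\beta/2$ for small $c''$. This is the stated radius, because $\frac1{2p+1}=\frac q{2-q}$ and $\frac p{2p+1}=\frac{1-q}{2-q}$.

\emph{Smooth networks.} Here constants may depend on $\phi$ and $d$. For a unit $\psi$, put $M_l=\sum_i\mu_\psi(i)|v_i|^l$. We claim that
\[
\Big|\frac{d^l}{dt^l}\psi(z+tv)\Big|\le CM_l\qquad\text{for }1\le l\le5 .
\]
The claim is clear for the inputs. If it holds for one layer, then by linearity it holds for the pre-activations of the next. By the chain rule, the $l$-th derivative after applying $\phi$ is at most a constant times a sum of products $M_{l_1}\cdots M_{l_j}$ with $l_1+\dots+l_j=l$. Since $\sum_i\mu_\psi(i)\le1$, H\"older's inequality gives $M_{l'}\le M_l^{l'/l}$ for $l'\le l$. So each product is at most $M_l$, and the claim follows. The fourth order Taylor polynomial of $f$ at $z$ therefore has expected error at most $Cr^5\le\beta/2$ for the stated radius.

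\emph{Computation.} It suffices to find every coefficient of $P_z$, as a polynomial in $v$, to accuracy $c\beta/(n+1)^4$. For smooth networks the chain rule does this. For ReLU networks, the coefficient of $v^\alpha$ contributed by $\psi$ is either zero or $\sigma^{-|\alpha|}\E[\psi(z+\sigma g)\mathrm{He}_\alpha(g)]/\alpha!$, where $\mathrm{He}_\alpha$ is the Hermite polynomial with multi-index $\alpha$. This is the mean of a variable of polynomial variance, and it has a polynomial Lipschitz constant in $z$. We round $z$ to a grid of inverse polynomial spacing and estimate the mean by a median of means. The logarithm of the size of the grid is polynomial. By a union bound, one polynomial sample of vectors $g$ is accurate for all units, coefficients and grid points with probability at least $1-2^{-n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
On $[-2,2]^n$, all inputs and hidden units are bounded by $d+1$. For $\sF_{q,s}$, keep the $k$ largest entries of each hidden column. By \eqref{eq:stechkin}, the removed entries have $\ell_1$-norm at most $(s/k)^p$. Errors add over the layers, so the output changes by at most $d(d+1)(s/k)^p\le\gamma/16$. Every unit of the last hidden layer now unfolds into a tree of depth $d-1$ with at most $k$ children per node.

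For $\sF_\phi$, replace a unit with weights $w$ by a random tree. Make $k$ independent draws, each selecting predecessor $i$ with probability $|w_i|$ and nothing with the remaining probability. Give each selected predecessor the weight $\operatorname{sign}(w_i)/k$, and continue recursively. At any fixed input, each layer adds at most $(d+1)/\sqrt k$ to the expected absolute error. So the mean of the random tree, which is a convex combination of trees, is within $d(d+1)/\sqrt k\le\gamma/16$ of the unit at every input. For fixed $k$ and $d$, all outcomes can be enumerated in polynomial time.

In both cases, round the weights and biases of the trees, and the output bias, towards zero to multiples of $\gamma/(48d^2k)$. This preserves all constraints and costs at most another $\gamma/16$. Let $\sA$ consist of all functions $\pm\psi+b$, where $b\in[-1,1]$ is on the grid and $\psi$ is a tree of this shape that has its parameters on the grid and satisfies the constraints of $\sF$. This includes $\psi=0$. Since $\norm a_1\le1$, the approximating function is a convex combination of members of $\sA$. A tree is described by $O(k^{d-1})$ input indices and grid values, which gives the bound on $|\sA|$.
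\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Run the preprocessing of Lemma \ref{lem:model} for all members of $\sA$, with total failure probability at most $2^{-n}$, and condition on a successful outcome. For a probability vector $\lambda$ on $\sA$, the function $f_\lambda=\sum_{g\in\sA}\lambda_gg$ belongs to $\sF$, as one sees by placing the trees side by side. The function $F$ of Lemma \ref{lem:model} is linear in the network. Hence the polynomials $\sum_g\lambda_gP_z^g$ form a local model of $f_\lambda$, and we use this model. Let $\lambda^*$ be the combination that Lemma \ref{lem:compress} assigns to $f$.

The first algorithm starts from the uniform $\lambda$. While $\mathrm{Certify}(f_\lambda,x,y)$ rejects some remaining example $(x,y)$, it takes the returned law $U$ and forms the vector with entries $v_g=yB^g_x(U,U)\in[-H,H]$. By the rejection rule, and by \eqref{eq:attack} applied to $f_{\lambda^*}$,
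\[
\langle v,\lambda\rangle<\gamma/2,\qquad\langle v,\lambda^*\rangle\ge\ell_\eps(f;x,y)-\gamma/8-2\beta .
\]
If $\langle v,\lambda^*\rangle<3\gamma/4$, it discards the example. This can happen only if $\ell_\eps(f;x,y)<\gamma$. Otherwise it multiplies each $\lambda_g$ by $\exp(\gamma v_g/(4H^2))$ and normalizes. By Hoeffding's lemma, such an update decreases the relative entropy $\mathrm{KL}(\lambda^*\|\lambda)$ by at least
\[
\frac\gamma{4H^2}\langle v,\lambda^*-\lambda\rangle-\frac{\gamma^2}{32H^2}\ge\frac{\gamma^2}{32H^2}.
\]
So there are at most $K=\lceil32H^2\gamma^{-2}\ln|\sA|\rceil$ updates. The algorithm outputs $h=h_{f_\lambda}$ and the fraction $\widehat e$ of discarded examples. Then $\widehat e\le\widehat L^\eps_\gamma(f)$. By soundness, $h$ is robustly correct at radius $\eps_*$ on all other training examples.

The classifier $h$ is determined by the ordered list of examples that caused updates, and does not otherwise depend on $f$. We apply the sample compression argument \cite{lw}. The bounds are trivial if $K>m/2$, so assume $K\le m/2$. There are at most $(m+1)^K$ lists of indices. For each fixed list, the examples outside it are independent of the classifier that it determines. Hoeffding's inequality and a union bound over the lists give
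\[
L_0^{\eps_*}(h)\le\widehat e+\frac{2K}m+\sqrt{\frac{K\ln(m+1)+\ln(2/\delta)}m}
\]
with probability at least $1-\delta/2$. This proves (a).

In (b) no example is discarded, so the same algorithm can be run without knowing $\lambda^*$. A fixed classifier with adversarial risk above $t$ is robustly correct on $m/2$ or more independent examples with probability at most $e^{-tm/2}$. The same union bound gives (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Put $\zeta_i^\pm=\xi_i\sin\theta_i^\pm$. The addition formula for the sine gives
\[
u_i^+\sin\rho=\zeta_i^--\zeta_i^+\cos\rho,\qquad u_i^-\sin\rho=\zeta_i^-\cos\rho-\zeta_i^+ .
\]
Multiplying over $i\in[5]$ and adding the two products, we get
\[
\sin^5(\rho)\big(u^+_{[5]}+u^-_{[5]}\big)=\sum_{A\subseteq[5]}c_A\,\zeta^+_A\,\zeta^-_{[5]\setminus A},\qquad|c_A|\le2,
\]
where $c_A$ depends only on $A$ and $\rho$. Let $Z^+$ be the sum of the $16$ terms with $|A|\ge3$, and let $Z^-$ be the sum of the other $16$. Define
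\[
\Phi=\sin^5(\rho)\,u^+_{[5]}-Z^+=-\sin^5(\rho)\,u^-_{[5]}+Z^- .
\]
Fix $\theta^+$ and regard $Z^+$ as a function of $\xi$. Then $\zeta_A^+$ is a multiple of $\xi_A$, while $\zeta^-_{[5]\setminus A}$ depends only on the signs outside $A$. So the Fourier expansion of $Z^+$ contains only characters $\xi_T$ with $|T|\ge3$. Its coefficients are bounded by $\sup|Z^+|\le32$. The same argument applies to $Z^-$ with $\theta^-$ fixed.
\end{proof}

Two more lemmas prepare the proof of Theorem \ref{thm:lower}. Let $V_1,\dots,V_5$ be disjoint sets of size $N$, and let $M=DN$ for a constant $D$. Let $e=(e_1,\dots,e_M)$ be independent uniform elements of $V_1\times\dots\times V_5$. Let $T=(T_1,\dots,T_M)$, where $T_j$ is independent and uniform among the $16$ subsets of $e_j$ of size at least three. Given a uniform $\xi\in\{\pm1\}^{5N}$, let $\omega_1,\dots,\omega_M$ be independent signs with means $\vartheta\,\xi_{T_j}$, where $\vartheta=(1-2\nu)^3$.

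\begin{lemma}\label{lem:mixed}
Under Assumption \ref{ass:xor}, there is a set of good pairs $(e,T)$, of probability $1-o(1)$, for which circuits of polynomial size distinguish $\omega$ from a uniform string only with negligible advantage.
\end{lemma}
\begin{proof}
Add two more sets $V_6,V_7$ of size $N$, and apply the assumption to these $7N$ variables with a sufficiently large constant in place of $D$. Sort the triples by the sets in which their entries lie. With probability $1-o(1)$ we can form any fixed number of disjoint batches of $D'N$ triples, each batch having a prescribed type of three different sets, with $D'$ as large as we wish. Given the types, the entries are independent and uniform in their sets.

A parity on three of the sets $V_1,\dots,V_5$ is read from one batch. A parity on four sets is the product of two equations, of types $(V_i,V_j,V_6)$ and $(V_6,V_k,V_l)$, with the same entry in $V_6$. A parity on five sets is the product of a chain of types $(V_1,V_2,V_6)$, $(V_6,V_3,V_7)$, $(V_7,V_4,V_5)$.

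When two batches are matched on one entry, the expected number of unmatched triples is $O(\sqrt{D'}N)$, because each value occurs a number of times with mean $D'$ and variance at most $D'$. By McDiarmid's inequality, a bound of this order holds with probability $1-o(1)$. For large $D'$ we thus obtain $M$ disjoint products for each of the $16$ patterns. The matching uses only entries in $V_6\cup V_7$, so the other entries remain independent and uniform.

For each $j$, choose a uniform pattern, take an unused product of that pattern to define $T_j$, and complete it to $e_j$ with fresh uniform entries. Add independent noise to products of fewer than three equations, so that every correlation equals $\vartheta$. The pair $(e,T)$ has the required law up to total variation $o(1)$. The procedure maps the planted string to $\omega$, and a uniform string to a uniform string. We call $(e,T)$ good if it can arise from a good list.
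\end{proof}

Let $\rho=2\pi/Q$ for an integer $Q\ge8$, and put $\kappa=2^{-10}\vartheta$ and $\tau=\kappa\sin^5\rho$. Let $\theta$ have $5N$ independent entries that are uniform multiples of $\rho$ modulo $2\pi$, and let $u=\cos\theta$. Given $\theta$, let $\alpha_1,\dots,\alpha_M$ be independent signs with means $y\tau u_{e_j}$. We denote the law of $(u,\alpha)\in[-1,1]^{5N+M}$ by $\sN_y$. It depends on $e$ but not on $T$.

\begin{lemma}\label{lem:teacher}
Let $\eps_0=1/2000$, and let $D$ be large enough in terms of $\tau$. With probability $1-o(1)$ over $e$, there is a network $f_e$ of size $O(N)$ in the class of Theorem \ref{thm:lower} with the following property. For both $y$ and for $x\sim\sN_y$, we have $\ell_{\eps_0}(f_e;x,y)\ge c\tau$ except with negligible probability.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, no variable lies in more than $\ln N$ of the $e_j$. Fix such an $e$. The average $\frac1M\sum_ju_{e_j}^2$ has mean $1/32$. By McDiarmid's inequality it is at least $1/64$, except with probability $\exp(-\Omega(N/\ln^2N))$. Fix $\theta$ for which this holds. If $\norm{v-u}_\infty\le\eps_0$, then $|v_{e_j}-u_{e_j}|\le(1+\eps_0)^5-1\le1/256$. Therefore
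\[
Z(v)=\frac yM\sum_j\alpha_jv_{e_j}\qquad\text{satisfies}\qquad\E Z(v)=\frac\tau M\sum_ju_{e_j}v_{e_j}\ge\frac{3\tau}{256}.
\]
The function $Z$ is multilinear, so its minimum over the box around $u$ is attained at one of the $2^{5N}$ vertices. By Hoeffding's inequality, this minimum is at least $\tau/128$ except with probability $2^{5N}\exp(-M(\tau/256)^2/8)$. This is negligible for large $D$.

It remains to represent the score by a network, for which we use a standard argument \cite{kb}. Fix $g\in C_c^\infty(\R^6)$ with $g(v,t)=\operatorname{sign}(t)\,v_1\cdots v_5$ whenever $\norm v_\infty\le2$ and $\frac12\le|t|\le2$. Fourier inversion writes $g$ as an integral, against a rapidly decaying density in $w$, of ridge functions $\pi_w(\langle w,\cdot\rangle/\norm w_1)$ with $\pi_w(t)=\cos(\norm w_1t+\varphi_w)$. On $[-2,2]$,
\[
\pi_w(t)=\pi_w(-2)+\pi_w'(-2)(t+2)_++\int_{-2}^2\pi_w''(b)(t-b)_+\,db .
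\]
Halve the inner weights and biases, double the outer weights, and discretize the integrals. This shows that, for an absolute constant $C_0$, the function $g/C_0$ is a uniform limit on $[-2,2]^6$ of normalized networks with one hidden layer. Take one with error at most $\tau/(256C_0)$. Let $f_e$ be the average over $j$ of this network, applied to the five coordinates in $e_j$ and the coordinate $\alpha_j$. Its adversarial margin is at least $\tau/(256C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (a) and (b) we work with radius $\eps_0$, margin $c\tau$ and attacks of size $\rho$. To obtain the statement, multiply all inputs and biases by $\eps/\eps_0\le1$, and choose the largest $Q$ with $c\tau\eps/\eps_0\ge\gamma$. Then $\rho=O((\gamma/\eps)^{1/5})$, and the attacks have size at most $\eps^*$. Only finitely many real numbers occur in the construction, and they may be replaced by close rational approximations.

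\emph{The planted distributions.} Given $(e,T)$, define $\sP_y$ as follows. Draw $\theta$ and, independently, $(\xi,\omega)$. Output $(u,\alpha)$, where $u=\cos\theta$ and the signs $\alpha_j$ are independent with means
\[
y\tau u_{e_j}+\frac{16\kappa}\vartheta\,R^y_{T_j}(\theta|_{e_j})\,\omega_j .
\]
Here $e_j$ is identified with $[5]$. The second term is at most $\frac12$ in absolute value, so the means lie in $[-1,1]$. Let $\bar\sP_y$ be the average of $\sP_y$ over $T$, with $e$ fixed. We need two properties.
\begin{itemize}
\item[(P1)] For good $(e,T)$, the laws $\sP_y$ and $\sN_y$ are indistinguishable up to negligible advantage, even from polynomially many samples. Indeed, a uniform $\omega$ produces exactly $\sN_y$, so Lemma \ref{lem:mixed} and a hybrid argument apply.
\item[(P2)] Fix $e$, draw $T$, and draw one sample $(\cos\theta,\alpha)$ from $\sP_y$ with secret $\xi$. Then its \emph{flip} $(\cos(\theta+y\rho\xi),\alpha)$ has law $\bar\sP_{-y}$, and lies within $\ell_\infty$ distance $\rho$ of the sample.
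\end{itemize}
To prove (P2), put $\theta^y=\theta$ and $\theta^{-y}=\theta+y\rho\xi$. For either $y$, the pair $(\theta^+,\xi)$ is uniform and $\theta^-=\theta^++\rho\xi$. Condition on this pair and average over $T$ and $\omega$. The $\alpha_j$ remain independent, and by Lemma \ref{lem:identity} their means are $\kappa\Phi$, evaluated on $e_j$. So the joint law of $(\theta^+,\theta^-,\alpha)$ does not depend on $y$, which gives the claim.

\emph{Proof of (a).} Draw $e$ and run the certifier on $f_e$. By Lemma \ref{lem:teacher} and completeness, it accepts $(x,y)$ with probability $1-o(1)$ when $x\sim\sN_y$. By (P1), the same holds when $x\sim\bar\sP_y$. Let $x^+\sim\bar\sP_{+1}$ and let $x^-$ be its flip. By (P2) and a union bound, the certifier accepts both $(x^+,+1)$ and $(x^-,-1)$ with probability $1-o(1)$. This contradicts soundness at radius $\rho$.

\emph{Proof of (b).} An input now consists of two blocks. For $w\in\{1,2\}$, define $\sD_w$ as follows. The label $y$ is uniform. Block $w$ is drawn from $\sN_y$, conditioned on the margin event of Lemma \ref{lem:teacher}. The other block is drawn independently from $\sP_y$. The network $f_e$, applied to block $w$, has zero adversarial margin loss on $\sD_w$.

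Draw $(e,T)$ and a uniform $w$, and train $h$ on $\sD_w$. Draw a test example, flip its planted block, and evaluate $h$ on the result. It suffices to show that $h$ errs with probability $\frac12-o(1)$, since we can then fix $(e,T,w)$ by averaging. We modify the experiment in three steps, each of which changes this probability by $o(1)$.

First, remove the conditioning, and use (P1) to replace every planted block of the \emph{training} set by a block from $\sN_y$ with the same label. Given $e$, the classifier $h$ is now independent of $(T,w)$. Second, $T$ now affects only the planted block of the test example. By (P2), the flipped block can be replaced by an independent draw from $\bar\sP_{-y}$. Third, by (P1), this draw can be replaced by one from $\sN_{-y}$.

The test input now has a block from $\sN_y$ in position $w$, and a block from $\sN_{-y}$ in the other position. Its law depends on $(w,y)$ only through $(-1)^wy$, which is independent of $y$. Hence $h$ errs with probability exactly $\frac12$.

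\emph{Proof of (c).} Now let $\rho=72\gamma/(1-2\nu)$. Let $e_1,\dots,e_M$ be the triples of Assumption \ref{ass:xor}, and let $\omega$ be the string to be tested. Define the normalized network
\[
f(x)=2\gamma-\frac1M\sum_j\omega_j\,g(x|_{e_j}),\qquad g(v)=\frac18\sum_{t\in\{\pm1\}^3}t_1t_2t_3\Big(\frac{\langle t,v\rangle-2\rho}3\Big)_+ .
\]
Suppose that $\omega$ is uniform and $D$ is large. The network is $1$-Lipschitz, so Hoeffding's inequality and a union bound over a $\gamma/2$-net give $f\ge\gamma$ on $[-1,1]^N$ with probability $1-o(1)$. The certifier must then accept $(0,+1)$.

Suppose instead that $\omega$ is planted with secret $\xi$. Then $g(\rho\,\xi|_{e_j})=\rho\,\xi_{e_j}/24$. So, with probability $1-o(1)$,
\[
f(\rho\xi)=2\gamma-(1-2\nu)\rho/24+o(1)=-\gamma+o(1)<0 .
\]
A certifier that is sound for $\operatorname{sign}f$ at radius $\rho$ must then reject $(0,+1)$. It would distinguish the two cases, contrary to Assumption \ref{ass:xor}.
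\end{proof}

\end{document}
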